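\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Two-Sided Unfolding Bounds for the Variational Schatten-$p$ Quasi-Norm via Kronecker Powers and Random Compression}
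\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank tensor recovery penalizes either the factors of a CANDECOMP/PARAFAC (CP) decomposition or the singular values of unfolding matrices. Cheng \emph{et al.} proved that the variational Schatten-$p$ quasi-norm, a penalty of the first kind, dominates the Schatten-$p$ quasi-norm of every unfolding. We determine how far apart the two sides of their inequality can be. For order $D$, side length $n$ and $p=1$, known results place the worst-case ratio between $n^{D/4-O(1)}$ and $n^{D/2-1}$. We prove that it is $n^{D/2-\Theta(D/\log D)}$, up to factors depending only on $D$. For every $0<p\le1$ we prove a reverse inequality with exponent $(1-p/2)D-\Theta_p(D/\log D)$. We also prove a matching lower bound, which for $p<1$ concerns decompositions without diverging components. The lower bound comes from a new construction: random compressions of Kronecker powers of the determinant have a nuclear norm of the largest possible order, although all their unfoldings have rank $n^{O(D/\log D)}$.
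\end{abstract}

\section{Introduction}
Methods that recover multi-dimensional data from incomplete observations need a measure of complexity to minimize. For a matrix, the Schatten-$p$ quasi-norm serves this purpose, and it can be written either through singular values or through factor vectors. For a higher-order tensor these two descriptions lead to different regularizers. One applies the matrix quasi-norm to unfoldings \cite{mu}. The other penalizes the factor vectors of a CP decomposition $\cT=\sum_{r=1}^R\mathbf{u}_r^{(1)}\circ\cdots\circ\mathbf{u}_r^{(D)}$ \cite{fan}.

Cheng \emph{et al.} \cite[Theorem~1]{cheng} connect the two. For $0<p\le1$, every CP decomposition and every unfolding $\bT_{(\fD)}$ satisfy
\begin{equation}\label{eq:source}
\|\bT_{(\fD)}\|_{S_p}^p\le\sum_{r=1}^R\prod_{d=1}^D\|\mathbf{u}_r^{(d)}\|^p\le\frac1D\sum_{r=1}^R\sum_{d=1}^D\|\mathbf{u}_r^{(d)}\|^{pD}\triangleq\|\cT\|_{VS_p}^p .
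\end{equation}
Thus a small CP penalty forces all unfolding penalties to be small. The inequality leaves open whether small unfolding penalties force a small CP penalty, and at what cost.

Consider $p=1$ and side length $n$, and compare the best decomposition with the largest unfolding. Hu \cite{hu} bounds the ratio by $n^{(D-2)/2}$, using a single unfolding. Gaussian tensors have a ratio of only about $n^{D/4}$, because their balanced unfoldings have full rank. To close this gap one must understand tensors for which all unfoldings have low rank at once.

Our contributions are the following.
\begin{itemize}
\item For every order and side length, we construct a tensor whose nuclear norm is maximal up to a factor depending only on $D$, and whose unfoldings all have rank $n^{O(D/\log D)}$. This asymptotically doubles the exponent given by Gaussian tensors.
\item We make \eqref{eq:source} two-sided for all $0<p\le1$, with a dimension factor that is polynomially smaller than Hu's at high order. One decomposition works for all $p$.
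\item We show that the two bounds agree in the leading term of the exponent and in the order of the second term. For $p<1$ the lower bound assumes that the CP weights stay bounded.
\end{itemize}

\section{RELATED WORK}
\subsection{Schatten-p Quasi-Norm and Tensor Unfoldings}
The matrix case of \eqref{eq:source} appears in \cite{giampouras}. Fan \emph{et al.} \cite{fan} show that the infimum of its right side over all decompositions is the tensor quantity $\|\cT\|_{S_p}^p$, which is the nuclear norm when $p=1$. Comparisons of the nuclear norm with unfoldings are given in \cite{hu,friedland}, and comparisons of spectral norms under different groupings of the modes in \cite{wang}. The best lower bound on the ratio that we know of, at fixed order, follows from the spectral norm of Gaussian tensors \cite{tomioka}.

A similar gap between $n^{D/4}$ and $n^{D/2}$ occurs for sum-of-squares relaxations \cite{bhattiprolu} and for polynomial-time approximation of tensor norms \cite{tang}. Our results concern unfoldings and make no claim about those stronger methods.

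\subsection{Determinants and Kronecker Powers}
The normalized determinant of order $D$ has nuclear norm $\sqrt{D!}$ \cite{derksen} and unfolding ranks at most $2^D$. It therefore has a large gap, but only at side length $n=D$. Kronecker powers enlarge $n$, but they are far from multiplicative for the spectral norm \cite{zhu}. Pairing the copies shows that an even power of side length $n$ has spectral norm at least $n^{-D/4}$, whereas the minimum over unit tensors is of order $n^{-(D-1)/2}$.

The recent weak multiplicativity theorem \cite{pairing} says that no tensor loses more than half of its exponent in this way. Both of our bounds use that theorem. In the construction we recover the lost half by compressing each mode at random, a step suggested by random tensor networks \cite{hayden} and analyzed with Lata{\l}a's inequality \cite{latala}.

\section{THE PROPOSED BOUNDS}
\subsection{Preliminaries}
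\begin{table}[t]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\bT_{(\fD)}$ & unfolding with row modes $\fD$, where $\emptyset\ne\fD\subsetneq[D]$\\
$\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$ & Euclidean norm, Frobenius norm, matrix operator norm\\
$\|\cT\|_\sigma$ & $\max|\langle\cT,x_1\circ\cdots\circ x_D\rangle|$ over real unit vectors\\
$\varepsilon(\cT)$ & the same maximum over complex unit vectors\\
$\|\cdot\|_*$ & nuclear norm, the dual of $\|\cdot\|_\sigma$\\
$\cA\circ\cB$ & outer product (the orders add)\\
$\cA\boxtimes\cB$ & Kronecker product (same order, the side lengths multiply)\\
$C_D$, $c_D$ & positive constants depending only on $D$\\
\bottomrule
\end{tabular}
\end{table}
Table~\ref{tab:notation} lists the notation. Tensors are real unless stated otherwise, and constants may change from line to line. For the format $I_1\times\cdots\times I_D$ with $D\ge3$, put
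\[
K=\frac{\prod_dI_d}{\max_dI_d},\qquad L=\lceil\log_2D\rceil,\qquad \kappa=\frac1{10L-8}.
\]
For $j\in[L]$, let $\fD_j$ be the set of modes $d$ such that the $j$th binary digit of $d-1$ is zero. These sets are nonempty and proper, and they separate every pair of modes.

\begin{definition}
The weights of a CP decomposition are $s_r=\prod_d\|\mathbf{u}_r^{(d)}\|$. For $1\le b\le\infty$, the decomposition is \emph{$b$-stable} if its weight vector satisfies $\|\mathbf{s}\|\le b\|\cT\|_F$.
\end{definition}
A finite $b$ excludes the large, mutually canceling components that make CP approximation ill-posed \cite{desilva}. Listing the fibers along a longest mode gives a $1$-stable decomposition with $K$ components, which we call the \emph{fiber decomposition}. Any decomposition can be \emph{balanced}, by rescaling so that $\|\mathbf{u}_r^{(d)}\|=s_r^{1/D}$. It then has $\|\cT\|_{VS_p}^p=\sum_rs_r^p$ for every $p$.

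\begin{definition}
The worst-case gap in \eqref{eq:source} is
\[
\Gamma_{p,b}(n,D)=\sup_{0\ne\cT\in\R^{n\times\cdots\times n}}\frac{\inf\|\cT\|_{VS_p}^p}{\max_{\fD}\|\bT_{(\fD)}\|_{S_p}^p},
\]
where the infimum is over $b$-stable decompositions with any number of components.
\end{definition}
At $p=1$ stability is no restriction. Splitting every component into $m$ equal parts preserves $\sum_rs_r$ and divides $\|\mathbf{s}\|$ by $\sqrt m$. Hence the numerator is $\|\cT\|_*$ for every $b$, and we write $\Gamma_1$.

We use two results from the literature.
\begin{fact}[Weak multiplicativity {\cite[Sec.~1.2 and Lemma~3.3]{pairing}}]\label{fact:wm}
For every complex tensor $\cA$ of any order and every integer $t\ge1$,
\[
\varepsilon(\cA^{\boxtimes t})\le\big(\varepsilon(\cA)\|\cA\|_F\big)^{t/2}.
\]
\end{fact}
In \cite{pairing} this is written as $G^\infty\ge G/2$ for unit tensors, where $G=-2\log\varepsilon$ and $G^\infty(\cA)=\lim_tG(\cA^{\boxtimes t})/t$. The limit is an infimum by subadditivity, so the two forms are equivalent.

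For a partition $\pi$ of the modes, a subscript $\pi$ on a norm means that each block is first merged into one mode.
\begin{fact}[Lata{\l}a {\cite[Theorem~1]{latala}}]\label{fact:latala}
For a tensor $\cW$ of order $D$, independent standard Gaussian vectors $g_1,\dots,g_D$ and $m\ge2$,
\[
\big(\E|\langle\cW,g_1\circ\cdots\circ g_D\rangle|^m\big)^{1/m}\le C_D\sum_\pi m^{|\pi|/2}\|\cW\|_{\sigma,\pi},
\]
where the sum is over all partitions of $[D]$.
\end{fact}

\subsection{Extremal Tensors with Low-rank Unfoldings}
The fiber decomposition shows that a unit tensor of side length $n$ has nuclear norm at most $n^{(D-1)/2}$. Gaussian tensors attain this order with unfolding ranks up to $n^{\lfloor D/2\rfloor}$. At high order, much smaller ranks suffice.

\begin{theorem}\label{thm:construction}
For every $D\ge3$ and $n\ge2$ there is a tensor $\cT\in\R^{n\times\cdots\times n}$ of order $D$ with $\|\cT\|_F=1$ such that
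\[
\|\cT\|_\sigma\le C_Dn^{-(D-1)/2},\qquad \|\cT\|_*\ge c_Dn^{(D-1)/2},
\]
and
\[
\rank\bT_{(\fD)}\le2^Dn^{2D/\log_2(D/e)}\quad\text{for every }\fD .
\]
\end{theorem}
All proofs are in the supplementary material at the end of the paper.

\subsection{Reverse Inequality for CP Decomposition}
In the other direction, small unfoldings do give a polynomial saving in the CP penalty.

\begin{theorem}\label{thm:reverse}
Every $\cT\in\R^{I_1\times\cdots\times I_D}$ has a $1$-stable CP decomposition with $R\le2K$ components such that, for all $0<p\le1$,
\[
\max_{\fD}\|\bT_{(\fD)}\|_{S_p}^p\le\|\cT\|_{VS_p}^p\le C_D\,K^{1-\frac p2-\frac{p\kappa}2}\max_{j\in[L]}\|\bT_{(\fD_j)}\|_{S_p}^p .
\]
\end{theorem}
The first inequality is \eqref{eq:source}. The second follows from a dimension-free inequality for dual certificates, Proposition~\ref{prop:interp}, and Maurey's sampling argument \cite{pisier}.

\subsection{The Worst-Case Gap}
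Together the two theorems give the main result.

\begin{corollary}\label{cor:gap}
Let $D\ge3$, $n\ge2$, $0<p\le1$ and $1\le b<\infty$. Then
\[
c_D\,b^{-2(1-p)}\,n^{-\frac{(2-p)D}{\log_2(D/e)}}
\le\frac{\Gamma_{p,b}(n,D)}{n^{(1-p/2)(D-1)}}
\le C_D\,n^{-\frac{p(D-1)}{20\lceil\log_2D\rceil-16}} .
\]
The upper bound also holds for $b=\infty$. In particular, up to factors depending only on $D$,
\[
\sup_{\cT\ne0}\frac{\|\cT\|_*}{\max_\fD\|\bT_{(\fD)}\|_*}=n^{D/2-\Theta(D/\log D)}.
\]
\end{corollary}

\section{DISCUSSIONS}
\subsection{Influences of the order $D$}
\begin{table}[t]
\centering
\caption{Bounds on the exponent of $n$ in $\Gamma_1(n,D)$.}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
& Lower bound & Upper bound\\
\midrule
Earlier & $\frac{\lceil D/2\rceil-1}{2}$ (Gaussian tensors) & $\frac{D-2}{2}$ \cite{hu}\\[4pt]
This paper & $\frac{D-1}{2}-\frac{D}{\log_2(D/e)}$ & $\frac{D-1}{2}-\frac{D-1}{20\lceil\log_2D\rceil-16}$\\
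\bottomrule
\end{tabular}
\end{table}
Table~\ref{tab:compare} compares the exponents at $p=1$. The new lower bound is the stronger one for all $D\ge46$, and the new upper bound for all $D\ge54$. We have not optimized these thresholds. The earlier bounds coincide at $D=3$, and we do not determine the exact exponent for any individual $D\ge4$.

The rank exponent in Theorem~\ref{thm:construction} is optimal up to a constant factor. Taking $\cA=\cT$ in Proposition~\ref{prop:interp} shows that any unit tensor with $\|\cT\|_\sigma\le C_Dn^{-(D-1)/2}$ has an unfolding of rank at least $c_Dn^{\kappa(D-1)}$.

\subsection{Influences of $p$ and stability}
Hu's argument extends to $p<1$: take the singular value decomposition (SVD) of a mode-$1$ unfolding and split each right singular vector into fibers. This gives $\Gamma_{p,b}\le n^{(1-p/2)(D-2)}$. Theorem~\ref{thm:reverse} improves that exponent whenever $p\kappa(D-1)>2-p$, and hence for each fixed $p$ at all large orders.

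For $p<1$ and $b=\infty$, the inequality $\sum_rs_r^p\ge(\sum_rs_r)^p$ and Theorem~\ref{thm:construction} give only the lower exponent $p(D-1)/2-(2-p)D/\log_2(D/e)$. We do not know whether diverging components reduce the leading term $(1-p/2)D$ in this case.

\subsection{Influences of the number of components $R$}
For the tensor of Theorem~\ref{thm:construction}, the bound $\|\cT\|_*\le\sqrt R\,\|\mathbf{s}\|$ forces every $b$-stable decomposition to have $R\ge c_Db^{-2}n^{D-1}$. The value $2K$ in Theorem~\ref{thm:reverse} is therefore of the right order, even for tensors whose unfolding ranks are all $n^{O(D/\log D)}$.

\section{Conclusion}
The bound of Cheng \emph{et al.} has a converse with exponent $(1-p/2)D-\Theta_p(D/\log D)$. This form of the exponent is optimal at $p=1$, and for stable decompositions at every $p$. In the worst case, using all unfoldings improves on using one by a $\Theta_p(1/\log D)$ fraction of the exponent. A CP penalty can therefore be close to its maximum on tensors that every unfolding penalty regards as simple.

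\section*{Supplementary Material}
\subsection*{A. Proof of Theorem~\ref{thm:construction}}
Let $e_1,\dots,e_D$ be the standard basis of $\R^D$. The normalized determinant
\[
\cJ=\frac1{\sqrt{D!}}\sum_{\omega\in S_D}\operatorname{sgn}(\omega)\,e_{\omega(1)}\circ\cdots\circ e_{\omega(D)}
\]
has unit Frobenius norm. Each column of its unfolding along $\fD$ is an antisymmetric tensor of order $|\fD|$. That unfolding therefore has rank at most $\binom D{|\fD|}\le2^D$.

\begin{lemma}\label{lem:det}
If $\pi$ has $j$ blocks, then $\varepsilon_\pi(\cJ)^2\le(e/D)^{j-1}$.
\end{lemma}
\begin{proof}
Permuting modes changes only the sign of $\cJ$. We may thus assume that the blocks are consecutive and have nonincreasing sizes. The first $i$ blocks then contain $m_i\ge iD/j$ modes.

Let $\Lambda_m$ be the orthogonal projection that antisymmetrizes the first $m$ modes, and let $F_{l,l'}$ exchange modes $l$ and $l'$. Splitting $S_{m+1}$ into cosets of $S_m$ gives
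\[
\Lambda_{m+1}=\frac1{m+1}\Big(I-\sum_{l=1}^mF_{l,m+1}\Big)\Lambda_m .
\]
Take complex unit tensors $x_1,\dots,x_j$ on the blocks and put $z_i=\Lambda_{m_i}(x_1\circ\cdots\circ x_i)$. Fix $i<j$, and write $m=m_i$ and $y=z_i\circ x_{i+1}$. Then $\Lambda_my=y$ and $z_{i+1}=\Lambda_{m_{i+1}}y$.

For $l\le m$ we have $\langle y,F_{l,m+1}y\rangle=\tr(XX^*YY^*)\ge0$, where $X$ is the mode-$l$ unfolding of $z_i$ and $Y$ is the first-mode unfolding of $x_{i+1}$. Since $\Lambda_{m_{i+1}}\preceq\Lambda_{m+1}$,
\[
\|z_{i+1}\|_F^2\le\langle y,\Lambda_{m+1}y\rangle\le\frac{\|z_i\|_F^2}{m_i+1}.
\]
Because $\Lambda_D\cJ=\cJ$ and $\|z_1\|_F\le1$, it follows that
\[
|\langle\cJ,x_1\circ\cdots\circ x_j\rangle|^2\le\|z_j\|_F^2\le\prod_{i=1}^{j-1}\frac j{iD}=\frac{j^j}{j!}\,D^{-(j-1)}.
\]
Finally, $j^j/j!=\prod_{i<j}(1+1/i)^i\le e^{j-1}$.
\end{proof}

\begin{lemma}[Random compression]\label{lem:compress}
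Let $n\ge2$, and let $\cW\in\R^{N\times\cdots\times N}$ have order $D$. Suppose that $\|\cW\|_F=1$ and $\|\cW\|_{\sigma,\pi}\le n^{-(|\pi|-1)/2}$ for every partition $\pi$. Then there are $G_1,\dots,G_D\in\R^{n\times N}$ such that $\cT=(G_1\otimes\cdots\otimes G_D)\cW$ is nonzero and
\[
\|\cT\|_\sigma\le C_Dn^{-(D-1)/2}\|\cT\|_F .
\]
\end{lemma}
\begin{proof}
Give the $G_d$ independent standard Gaussian entries. Every entry of $\cT$ has second moment $\|\cW\|_F^2$, so $\E\|\cT\|_F^2=n^D$. For fixed unit vectors $x_d\in\R^n$, the vectors $G_d^Tx_d$ are independent and standard Gaussian. Fact~\ref{fact:latala} with $m=n$ gives
\[
\big(\E|\langle\cT,x_1\circ\cdots\circ x_D\rangle|^n\big)^{1/n}\le C_D\sum_\pi n^{|\pi|/2}n^{-(|\pi|-1)/2}\le C_D\sqrt n .
\]
The unit sphere of $\R^n$ has a $\frac1{2D}$-net with at most $(1+4D)^n$ points. Replacing the $x_d$ one at a time shows that $\|\cT\|_\sigma$ is at most twice the maximum over $D$-tuples of net points. Bounding the $n$th power of this maximum by the sum of the $n$th powers, we obtain
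\[
(\E\|\cT\|_\sigma^2)^{1/2}\le(\E\|\cT\|_\sigma^n)^{1/n}\le2(1+4D)^DC_D\sqrt n\triangleq C'\sqrt n .
\]
Hence $2C'^2n^{1-D}\|\cT\|_F^2-\|\cT\|_\sigma^2$ has positive expectation. Any outcome at which it is positive has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Put $k=\lceil2\log_2n/\log_2(D/e)\rceil$ and $\cW=\cJ^{\boxtimes k}$, so that $\|\cW\|_F=1$. Merging modes commutes with Kronecker powers, up to reordering coordinates. By Fact~\ref{fact:wm} and Lemma~\ref{lem:det}, every partition satisfies
\[
\|\cW\|_{\sigma,\pi}\le\varepsilon_\pi(\cJ)^{k/2}\le(e/D)^{k(|\pi|-1)/4}\le n^{-(|\pi|-1)/2}.
\]
Take $\cT$ from Lemma~\ref{lem:compress} and normalize it. This gives the bound on $\|\cT\|_\sigma$. The bound on $\|\cT\|_*$ follows from $1=\langle\cT,\cT\rangle\le\|\cT\|_\sigma\|\cT\|_*$.

Each unfolding of $\cW$ is a Kronecker power of an unfolding of $\cJ$, so its rank is at most $2^{Dk}\le2^Dn^{2D/\log_2(D/e)}$. The corresponding unfolding of $\cT$ is obtained by left and right matrix multiplication, which cannot increase rank.
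\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:reverse}}
We show that a tensor with small spectral norm is a sum of $L$ tensors, the $j$th of which has small operator norm when unfolded along $\fD_j$. The argument merges modes in stages and tracks the asymptotic spectral norm
\[
\nu(\cA)=\sup_{t\ge1}\|\cA^{\boxtimes t}\|_\sigma^{1/t}.
\]
Clearly $\|\cA\|_\sigma\le\nu(\cA)\le\|\cA\|_F$, and $\nu$ is unchanged by adding modes of dimension one. Following the two-copy viewpoint of \cite{zhu,pairing}, put $h(\cB)=\|\cB\boxtimes\cB\|_\sigma^{1/2}$. The next lemma is the standard iterated Cauchy--Schwarz argument from reflection positivity.

\begin{lemma}\label{lem:nu}
With $\cB,\cC$ ranging over tensors of the same order as $\cA$ and of arbitrary sizes,
\begin{equation}\label{eq:nu}
\nu(\cA)=\sup\{\|\cA\boxtimes\cB\boxtimes\cC\|_\sigma:\ h(\cB)\le1,\ h(\cC)\le1\}.
\end{equation}
In particular $\nu$ is a norm. Moreover, $\nu(\cA\boxtimes\cA')\le\nu(\cA)\nu(\cA')$.
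\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{eq:cs}
\|\cB\boxtimes\cC\|_\sigma\le h(\cB)h(\cC).
\end{equation}
A unit vector in mode $d$ of $\cB\boxtimes\cC$ is a matrix $Z_d$ with $\|Z_d\|_F=1$. By the SVD, $Z_d=X_d^TY_d$ with $\|X_d^TX_d\|_F=\|Y_d^TY_d\|_F=1$. The value of $\cB\boxtimes\cC$ on these vectors is $\langle(\otimes_dX_d)\cB,(\otimes_dY_d)\cC\rangle$. Also
\[
\|(\otimes_dX_d)\cB\|_F^2=\langle\cB,(\otimes_dX_d^TX_d)\cB\rangle\le h(\cB)^2,
\]
and likewise for $\cC$. Cauchy--Schwarz gives \eqref{eq:cs}.

Equality holds in \eqref{eq:cs} when $\cC$ is a multiple of $\cB$. So the right side of \eqref{eq:nu} equals
\[
\mu(\cA)\triangleq\sup_{\cB\ne0}h(\cA\boxtimes\cB)/h(\cB).
\]
The function $\mu$ is submultiplicative under $\boxtimes$ and dominates $\|\cdot\|_\sigma$. Therefore $\nu\le\mu$.

Conversely, fix $\cB$ with $h(\cB)=1$ and put $a_t=h(\cA^{\boxtimes t}\boxtimes\cB)$, so that $a_t^2=\|\cA^{\boxtimes2t}\boxtimes\cB\boxtimes\cB\|_\sigma$. Applying \eqref{eq:cs} to two different groupings gives
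\[
a_t^2\le a_{2t},\qquad a_t^2\le h(\cA^{\boxtimes2t})\,h(\cB\boxtimes\cB)\le\nu(\cA)^{2t}h(\cB\boxtimes\cB).
\]
For $t$ a power of two we get $a_1\le a_t^{1/t}\le\nu(\cA)h(\cB\boxtimes\cB)^{1/(2t)}$. Letting $t\to\infty$ gives $\mu\le\nu$.
\end{proof}

For norms $\alpha$ on $\R^N$ and $\beta$ on $\R^{N'}$ with duals $\alpha^*,\beta^*$, the injective and projective norms of an $N\times N'$ matrix are
\[
\|A\|_\vee=\max_{\alpha^*(f)\le1,\ \beta^*(g)\le1}f^TAg,\qquad
\|A\|_\wedge=\inf\Big\{\sum_l\alpha(x_l)\beta(y_l):A=\sum_lx_ly_l^T\Big\}.
\]

\begin{lemma}\label{lem:refine}
Let $\pi$ be a partition of $[D]$. Let $\pi_+$ and $\pi_-$ be the partitions it induces on $\fD$ and on the complement of $\fD$, and put $\pi'=\pi_+\cup\pi_-$. With $\alpha=\nu_{\pi_+}$ and $\beta=\nu_{\pi_-}$,
\[
\nu_\pi(\cA)\le\|\bA_{(\fD)}\|_\wedge,\qquad \|\bA_{(\fD)}\|_\vee\le\nu_{\pi'}(\cA).
\]
\end{lemma}
\begin{proof}
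Let $\cX$ and $\cY$ be tensors on $\fD$ and on its complement. Regard each as having one mode per block of $\pi$, using dimension one where necessary. Merged according to $\pi$, the tensor $\cX\circ\cY$ is their Kronecker product. Lemma~\ref{lem:nu} gives $\nu_\pi(\cX\circ\cY)\le\alpha(\cX)\beta(\cY)$, and the triangle inequality gives the first claim.

By \eqref{eq:nu}, the unit ball of $\alpha^*$ is the closed convex hull of the functionals
\[
f:\cX\mapsto\langle\cX\boxtimes\cB\boxtimes\cC,\cZ\rangle,
\]
where $h(\cB),h(\cC)\le1$ and $\cZ$ is a unit rank-one tensor, all with modes indexed by $\pi_+$. The same holds for $\beta^*$, with functionals $g$ given by data $\cB',\cC',\cZ'$ indexed by $\pi_-$. For such $f,g$, and with $\cA$ merged according to $\pi'$,
\[
f^T\bA_{(\fD)}g=\langle\cA\boxtimes(\cB\circ\cB')\boxtimes(\cC\circ\cC'),\cZ\circ\cZ'\rangle .
\]
Indeed, both sides are linear in $\cA$ and agree when $\cA=\cX\circ\cY$. The spectral norm is multiplicative under outer products, and hence so is $h$. By \eqref{eq:nu}, the right side is at most $\nu_{\pi'}(\cA)$.
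\end{proof}

To pass from $\pi'$ to $\pi$, we must convert a small injective norm into a small projective norm. This is possible after removing an error of small operator norm. We use linear filters obtained by a convexity argument in the style of Pietsch factorization.

\begin{lemma}\label{lem:filter}
Let $\alpha$ be a norm on $\R^N$, let $U$ be a matrix with columns $u_l\in\R^N$, and let $\theta>0$. There is a symmetric matrix $P$ with $0\preceq P\preceq I$ such that, for all $l$ and $x$,
\[
\alpha(Pu_l)\le\theta\|U\|_F,\qquad \alpha^*((I-P)x)\le\theta^{-1}\|x\| .
\]
\end{lemma}
\begin{proof}
Let $Q$ minimize $\tr\big(U^T(I+\theta^{-2}Q)^{-1}U\big)$ over the compact convex set $\operatorname{conv}\{ff^T:\alpha^*(f)\le1\}$. Put $P=(I+\theta^{-2}Q)^{-1}$. Diagonalizing $Q$ shows that $0\preceq P\preceq I$ and $PQP\preceq\theta^2I$.

If $\alpha^*(f)\le1$, the derivative of the objective in the direction $ff^T-Q$ is nonnegative. This says that
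\[
\|U^TPf\|^2\le\tr(U^TPQPU)\le\theta^2\|U\|_F^2 .
\]
Maximizing $f^TPu_l$ over $f$ gives the first claim.

Write $Q=\sum_i\lambda_if_if_i^T$ as a convex combination. For every $y$, we have $\alpha^*(Qy)\le\sum_i\lambda_i|f_i^Ty|\le(y^TQy)^{1/2}$. Since $I-P=\theta^{-2}QP$, the choice $y=Px$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:split}
Let the norms $\alpha,\beta$ be at most the Euclidean norm. Let $0<\tau\le1$, and let $m\ge6$ be an integer. If $\|A\|_F\le1$ and $\|A\|_\vee\le\tau^m$, then $A=A'+E$ with
\[
\|E\|_2\le3m\tau,\qquad\|A'\|_F\le3m,\qquad\|A'\|_\wedge\le3m\tau^{m-5}.
\]
\end{lemma}
\begin{proof}
Let $A_\tau$ be the part of the SVD of $A$ with singular values above $\tau$. If $A_\tau=0$, take $A'=0$. Otherwise $A_\tau$ has rank at most $\tau^{-2}$ and nuclear norm at most $\tau^{-1}$. So $A_\tau=UV^T$, where $U$ and $V$ have at most $\tau^{-2}$ columns and $\|U\|_F\|V\|_F\le\tau^{-1}$.

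Put $k=m-2$. For $1\le i\le k$, let $P_i$ and $P_i'$ be the filters of Lemma~\ref{lem:filter} for $(\alpha,U,\tau^i)$ and $(\beta,V,\tau^i)$. Put $P_0=I$, which satisfies the same bounds with $\theta=1$. For $0\le i<k$, the symmetric matrix $\Delta_i=P_i-P_{i+1}$ obeys
\[
\|\Delta_i\|_2\le1,\qquad\alpha(\Delta_iu_l)\le2\tau^i\|U\|_F,\qquad\alpha^*(\Delta_ix)\le2\tau^{-i-1}\|x\|.
\]
Define
\[
A'=P_kA_\tau+\sum_{i=0}^{k-1}\Delta_iA_\tau P'_{k-i},\qquad
E=(A-A_\tau)+\sum_{i=0}^{k-1}\Delta_iA_\tau(I-P'_{k-i}).
\]
Since $P_k+\sum_i\Delta_i=I$, we have $A=A'+E$.

Each term of $A'$ has Frobenius norm at most one, so $\|A'\|_F\le k+1$. Expanding $A_\tau=\sum_lu_lv_l^T$ in each term gives
\[
\|A'\|_\wedge\le(2k+1)\,\tau^{-2}\,\tau^k\|U\|_F\|V\|_F\le(2k+1)\tau^{m-5}.
\]
For unit vectors $x,y$,
\[
|x^T\Delta_iA(I-P'_{k-i})y|\le\|A\|_\vee\cdot2\tau^{-i-1}\cdot\tau^{-(k-i)}\le2\tau .
\]
Replacing $A$ by $A_\tau$ changes the left side by at most $\|A-A_\tau\|_2\le\tau$. Hence $\|E\|_2\le(3k+1)\tau$.
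\end{proof}

\begin{proposition}\label{prop:interp}
For all $\cA,\cT\in\R^{I_1\times\cdots\times I_D}$,
\[
|\langle\cA,\cT\rangle|\le C_D\|\cA\|_F^{1-\kappa}\|\cA\|_\sigma^{\kappa}\max_{j\in[L]}\|\bT_{(\fD_j)}\|_* .
\]
\end{proposition}
\begin{proof}
Assume that both tensors are nonzero, and scale $\cT$ so that the maximum is one. Let $\pi_j$ be the partition generated by $\fD_1,\dots,\fD_j$. Then $\pi_L$ consists of singletons. We claim that there are constants $\gamma_j$, depending only on $j$, such that for every $\cA$ and $0<\tau\le1$,
\begin{equation}\label{eq:induct}
\|\cA\|_F\le1\ \text{ and }\ \nu_{\pi_j}(\cA)\le\tau^{5j-4}\quad\Longrightarrow\quad|\langle\cA,\cT\rangle|\le\gamma_j\tau .
\end{equation}
For $j=1$ we have $\|\bA_{(\fD_1)}\|_2\le\nu_{\pi_1}(\cA)\le\tau$, so $\gamma_1=1$ works.

For $j\ge2$, put $m=5j-4$ and use the norms of Lemma~\ref{lem:refine} with $\pi=\pi_{j-1}$ and $\fD=\fD_j$. Then $\pi'=\pi_j$, so $\|\bA_{(\fD_j)}\|_\vee\le\tau^m$. Lemma~\ref{lem:split} and the first inequality of Lemma~\ref{lem:refine} give $\cA=\cA'+\mathcal{E}$ with
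\[
\|\mathbf{E}_{(\fD_j)}\|_2\le3m\tau,\qquad\|\cA'\|_F\le3m,\qquad\nu_{\pi_{j-1}}(\cA')\le3m\tau^{5(j-1)-4}.
\]
Thus $|\langle\mathcal{E},\cT\rangle|\le3m\tau$, and the claim for $j-1$ applies to $\cA'/(3m)$. This proves \eqref{eq:induct} with $\gamma_j=3m(1+\gamma_{j-1})$.

Now let $\|\cA\|_F=1$ and $\tau=\varepsilon(\cA)^\kappa\le1$. Fact~\ref{fact:wm} gives $\nu(\cA)\le\varepsilon(\cA)^{1/2}=\tau^{5L-4}$. By \eqref{eq:induct}, $|\langle\cA,\cT\rangle|\le\gamma_L\varepsilon(\cA)^\kappa$. Splitting each complex test vector into real and imaginary parts gives $\varepsilon(\cA)\le2^{D/2}\|\cA\|_\sigma$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Assume $\cT\ne0$ and scale it so that $\max_j\|\bT_{(\fD_j)}\|_*=1$. Put $\delta=K^{-\kappa/2}$ and $\rho=\delta\sqrt K$, so that $\rho^{-\kappa}=\delta^{1-\kappa}$.

Let $\cT_0$ be the Frobenius projection of $\cT$ onto the nuclear norm ball of radius $\rho$, and put $\cA=\cT-\cT_0$. The optimality condition for the projection is $\langle\cA,\cT_0\rangle=\rho\|\cA\|_\sigma$. Therefore
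\[
w\triangleq\langle\cA,\cT\rangle=\|\cA\|_F^2+\rho\|\cA\|_\sigma .
\]
Proposition~\ref{prop:interp} gives $w\le C_Dw^{(1-\kappa)/2}(w/\rho)^\kappa$. Hence $w^{(1-\kappa)/2}\le C_D\delta^{1-\kappa}$, and so $\|\cA\|_F\le\sqrt w\le C_D\delta$.

The nuclear unit ball is the convex hull of the unit rank-one tensors. So $\cT_0=\rho\,\E\cZ$ for some random unit rank-one tensor $\cZ$. Take $K$ independent copies and put $\cT_1=(\rho/K)\sum_{i=1}^K\cZ_i$. Then
\[
\E\|\cT_1-\cT_0\|_F^2\le\rho^2/K=\delta^2 .
\]
Fix an outcome with $\|\cT_1-\cT_0\|_F\le\delta$. The weight vector of these $K$ components has norm $\delta$. Append the fiber decomposition of $\cT-\cT_1$, whose weight vector has norm $\|\cT-\cT_1\|_F\le C_D\delta$. This is a decomposition of $\cT$ with at most $2K$ components and $\|\mathbf{s}\|\le C_D\delta$.

If $\|\mathbf{s}\|>\|\cT\|_F$, use the fiber decomposition of $\cT$ instead. In either case $R\le2K$ and $\|\mathbf{s}\|\le\min\{\|\cT\|_F,C_D\delta\}$. After balancing, H\"older's inequality gives, for every $0<p\le1$,
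\[
\|\cT\|_{VS_p}^p=\sum_rs_r^p\le(2K)^{1-p/2}\|\mathbf{s}\|^p\le C_DK^{1-p/2-p\kappa/2}.
\]
Finally $\max_j\|\bT_{(\fD_j)}\|_{S_p}\ge1$, because the matrix Schatten-$p$ quasi-norm dominates the nuclear norm.
\end{proof}

\subsection*{C. Proof of Corollary~\ref{cor:gap}}
\begin{proof}
The upper bound is Theorem~\ref{thm:reverse} with $K=n^{D-1}$, since a $1$-stable decomposition is $b$-stable for every $b\ge1$.

For the lower bound, take the unit tensor of Theorem~\ref{thm:construction} and any $b$-stable decomposition of it. H\"older's inequality gives
\[
\Big(\sum_rs_r\Big)^{2-p}\le\Big(\sum_rs_r^p\Big)\Big(\sum_rs_r^2\Big)^{1-p}.
\]
Since $\sum_rs_r\ge\|\cT\|_*$ and $\sum_rs_r^2\le b^2$, the second inequality in \eqref{eq:source} yields
\[
\|\cT\|_{VS_p}^p\ge c_D\,b^{-2(1-p)}n^{(1-p/2)(D-1)}.
\]
On the other hand, every unfolding has unit Frobenius norm, so
\[
\|\bT_{(\fD)}\|_{S_p}^p\le(\rank\bT_{(\fD)})^{1-p/2}\le2^Dn^{(2-p)D/\log_2(D/e)}.
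\]
Dividing the two bounds proves the claim.
\end{proof}

\end{document}
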